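# Branch Flow Model for Radial Networks: A Headroom Condition for Exact Loss Minimization with Binding Limits

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study the second-order cone relaxation of loss minimization on radial networks with a convex set of admissible loads. Upper limits on voltages and currents are kept unmodified and may bind. We prove that the relaxation is exact if every line satisfies one of three path conditions and one feasible point clears the upper limits by explicit multiples of its own loss. One of the path conditions involves only the network data and that loss, and so does not restrict installed generation capacity. The voltage requirement is sharp: if it is scaled by any factor below one, the relaxation can have a gap and the problem becomes NP-hard.

## I. INTRODUCTION

The branch flow model of Baran and Wu [2] describes a distribution circuit through the powers and currents on its lines. On a tree the phase angles can be eliminated and later recovered [3], which leaves one quadratic equality per line as the only nonlinearity. Optimal power flow (OPF) is nevertheless NP-hard on trees [4]. Replacing the equalities by inequalities gives a second-order cone (SOC) relaxation [5], [6], which is called exact when its optimal solutions satisfy the equalities.

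Known conditions for exactness fall into three groups [7]. The first removes bounds on the loads [3], [6]. The second restricts angle differences [8]. The third keeps the load bounds but requires that upper voltage limits play no role. In this group, Gan, Li, Topcu and Low [1] prove exactness for loss minimization without upper voltage limits, under any of four conditions on flow directions and $r/x$ ratios. In [9] they treat more general costs and load sets under a matrix condition C1, together with a condition C2 that keeps the upper limits from binding. Huang et al. [10] allow reverse flow that is purely real or purely reactive. Dai [11] combines the first and third mechanisms region by region, using certificates evaluated at a KKT point.

Binding voltage or current limits can make the relaxation inexact [12], [13]. The usual remedy is to replace them by conservative surrogates [9], [13], [14], which may exclude the true optimum. However, Bobo, Venzke and Chatzivasileiadis [15] observe numerically that the unmodified relaxation stays exact under binding voltage limits until their multipliers reach a threshold.

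In this paper we give an explicit threshold of this kind and a way to check it before optimizing. We consider loss minimization over a closed convex set of loads, on a tree with series impedances. Take any feasible point, for example the present operating point, and call its distance to an upper limit its *headroom*. We prove that the unmodified relaxation is exact if each headroom exceeds an explicit multiple of the loss at that point, and each line satisfies one of the following conditions on its path to the substation:

- (A) Reverse flows obey condition C1 of [9]. This includes condition (1) of [1].
- (B) The impedances change in directions compatible with the flows. This includes conditions (2)–(4) of [1].
- (C) The loss at the chosen point is below an explicit constant of the network.

Without upper limits, (A) and (B) recover the main theorem of [1]. With upper limits, the headroom condition replaces C2 for this class of problems, and it allows the limits to bind at any bus or line. Under (C), one operating point certifies exactness for every closed convex load set containing it. We also prove that the voltage headroom cannot be reduced by any constant factor.

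Section II presents the model. Section III states the results and proves the main theorem from two lemmas. Section IV gives an example with a binding limit. The lemmas and the hardness result are proved in the appendix.

## II. PROBLEM FORMULATION

### A. Branch flow model

The network is a tree with buses $0,1,\dots,n$ and line set $E$. Bus $0$ is the substation, and $v_0>0$ is fixed. A line $e=(i,j)$ points away from bus $0$ and has $r_e>0$ and $x_e\ge0$. For complex $a,b$ we write $\langle a,b\rangle:=\operatorname{Re}(a^*b)$. The inequality $a\le b$ applies to both real and imaginary parts.

TABLE I: Notations.

| Symbol | Meaning |
|---|---|
| $V_j$, $v_j$ | voltage at bus $j$ and its squared magnitude |
| $s_j=p_j+\mathbf iq_j$ | consumption minus generation at bus $j$ |
| $I_e$, $\ell_e$ | current on line $e$ and its squared magnitude |
| $z_e=r_e+\mathbf ix_e$ | impedance, with $\xi_e:=x_e/r_e$ and $\phi_e:=\arg z_e$ |
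| $S_e$, $T_e:=S_e-z_e\ell_e$ | sending-end and receiving-end power |
| $\mathcal P_j$, $\mathcal P_e$ | lines from bus $0$ to bus $j$, or to line $e$ inclusive |

In steady state, every line $(i,j)$ satisfies

$$S_{ij}-z_{ij}|I_{ij}|^2=s_j+\sum_{k:(j,k)\in E}S_{jk},\qquad V_i-V_j=z_{ij}I_{ij},\qquad S_{ij}=V_iI_{ij}^*. \tag{1}$$

### B. Relaxed branch flow model

Eliminating the angles gives, for $(i,j)\in E$,

$$S_{ij}-z_{ij}\ell_{ij}=s_j+\sum_{k:(j,k)\in E}S_{jk}, \tag{2}$$

$$v_j=v_i-2\langle z_{ij},S_{ij}\rangle+|z_{ij}|^2\ell_{ij}, \tag{3}$$

$$\ell_{ij}v_i=|S_{ij}|^2. \tag{4}$$

On a tree, every solution of (2)–(4) with positive voltages comes from a solution of (1) [3]. We use two consequences of (3):

$$v_i-v_j=\langle z_{ij},S_{ij}+T_{ij}\rangle=2\langle z_{ij},T_{ij}\rangle+|z_{ij}|^2\ell_{ij}, \tag{5}$$

$$G_{ij}:=\ell_{ij}v_i-|S_{ij}|^2=\ell_{ij}v_j-|T_{ij}|^2. \tag{6}$$

### C. Optimal power flow

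Let $\mathcal S\subseteq\mathbb C^n$ be closed and convex. A single point and a box give the two settings of [1]. With $\underline v_j>0$, we require

$$s\in\mathcal S,\qquad v_j\ge\underline v_j,\quad j=1,\dots,n. \tag{7}$$

We also impose the following limits, which are absent from [1]. Any of them may be infinite.

$$v_j\le\bar v_j,\quad j=1,\dots,n,\qquad \ell_e\le\bar\ell_e,\quad e\in E. \tag{8}$$

Write $\omega:=(s,S,\ell,v)$ and $L(\omega):=\sum_e r_e\ell_e$. The loss minimization problem is

**LMP:** $\quad\min_\omega L(\omega)\quad$ s.t. (2)–(4), (7), (8).

## III. SECOND-ORDER CONE RELAXATION

The relaxation of [6] replaces (4) by

$$G_e\ge0,\qquad e\in E. \tag{9}$$

Let $\mathcal K$ be the convex set defined by (2), (3), (7) and (9).

**RLMP:** $\quad\min_\omega L(\omega)\quad$ s.t. $\omega\in\mathcal K$ and (8).

Denote its optimal value by $L^*$. A bound on $L$ bounds $\ell$. It then bounds $S$ and $v$ successively from the substation outward, and finally $s$. Hence each problem attains its minimum when it is feasible. We call the problems *equivalent* if they have the same optimal solutions. This holds whenever every optimal solution of RLMP satisfies (4).

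Let $S^{nom}_{ij}(s)$ be the sum of the loads at and below bus $j$. Since $\ell\ge0$ on $\mathcal K$, equation (2) gives

$$T_e\ge S_e^{nom}(s)\quad\text{on }\mathcal K. \tag{10}$$

Fix a *reference point* $\hat\omega$ that is feasible for RLMP, and put $\hat L:=L(\hat\omega)$. When a line $e$ is under discussion, we label the buses on its path $0,1,\dots,k$ and call $(m-1,m)$ line $m$, so that $e$ is line $k$. Each of the following conditions on $e$ comes with a constant $\rho_e$.

**(A)** There are complex $F_1,\dots,F_{k-1}\ge0$ with $S_m^{nom}(s)\ge-F_m$ on $\mathcal S$ such that, for the real-linear maps

$$A_mw:=w-\frac{2\langle F_m,w\rangle}{\underline v_m}\,z_m,$$

every $A_m\cdots A_{h-1}z_h$ with $1\le m\le h\le k$ has positive real part and nonnegative imaginary part. Empty products are the identity. Put $\rho_e:=r_k/\operatorname{Re}(A_1\cdots A_{k-1}z_k)$.

**(B)** There are $c_1,\dots,c_k>0$ such that $\zeta_m:=c_mz_m$ satisfy $\zeta_1\le\dots\le\zeta_k$ and

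$$\langle\zeta_{h+1}-\zeta_h,\,S_m^{nom}(s)\rangle\ge0,\qquad s\in\mathcal S,\quad 1\le m\le h<k.$$

Put $\rho_e:=v_{\max}/v_{\min}$.

**(C)** The numbers

$$\beta_e:=\frac{2}{\cos\phi_k}\Big(\frac{\hat L}{v_{\min}}\sum_{m<k}r_m\Big)^{1/2},\qquad \gamma_e:=2\Big(\frac{\hat L}{v_{\min}}\sum_{m<k}\frac{|z_m|^2}{r_m}\Big)^{1/2}$$

satisfy $\beta_e<1$ and $\gamma_e<\cos(\phi_k-\phi_h)$ for all $h<k$. Put $\rho_e:=1/(1-\beta_e)$.

Here $v_{\min}:=\min\{v_0,\underline v_1,\dots,\underline v_n\}$. The number $v_{\max}$ is any finite upper bound on $v_0$ and on the voltages of all optimal solutions of RLMP. If the voltage limits are finite, one can take $\max\{v_0,\bar v_1,\dots,\bar v_n\}$.

For each bus $j$, and each line $f$ with a finite limit, define

$$\kappa_j:=\max_{e\in E}\ 2\rho_e\!\!\sum_{f\in\mathcal P_j\cap\mathcal P_e}\!\!(r_f+\xi_ex_f),\qquad \nu_f:=\max_{e\ne f:\ f\in\mathcal P_e}\ \frac{2\rho_e}{\cos\phi_e}\sqrt{\frac{\bar\ell_f}{v_{\min}}}, \tag{11}$$

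where an empty maximum is $0$.

**Theorem 1:** *Suppose that every line satisfies at least one of (A), (B), (C). Let $\Delta\ge\hat L-L^*$; the choice $\Delta=\hat L$ is always allowed. If*

$$\bar v_j-\hat v_j>\kappa_j\Delta\qquad\text{and}\qquad\bar\ell_f-\hat\ell_f>\nu_f\Delta \tag{12}$$

*for all finite limits in (8), then LMP and RLMP are equivalent.*

With $\Delta=\hat L$ and finite voltage limits, none of the hypotheses refers to an optimal solution. Condition (12) concerns only the reference point, and the optimum may lie on the limits. Different lines may use different path conditions.

To recover Theorem 1 and Corollary 1 of [1], make all limits in (8) infinite, so that (12) is vacuous. If RLMP is infeasible there is nothing to prove. Otherwise take any reference point and match the four conditions of [1] as follows.

- No reverse real or reactive nominal flow gives (A), with $F_m=0$.
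- No reverse real nominal flow, with $r/x$ nondecreasing outward, gives (B) with $c_m=1/x_m$.
- No reverse reactive nominal flow, with $r/x$ nonincreasing outward, gives (B) with $c_m=1/r_m$.
- Uniform $x/r$ gives (B) with $c_m=1/r_m$.

Condition C1 of [9] implies (A) for every line. Conditions (A) and (B) must hold throughout $\mathcal S$, so they can be lost when generators or capacitors are added. Condition (C) cannot be lost in this way.

**Corollary 1:** *Suppose that $\hat\omega$ satisfies (C) on every line and (12) with $\Delta=\hat L$. Then LMP and RLMP are equivalent for every closed convex set $\mathcal S$ that contains $\hat s$.*

Indeed, these hypotheses do not involve $\mathcal S$. The next statement gives a multiplier threshold of the kind observed in [15].

**Proposition 1:** *Suppose that every line satisfies (A), (B) or (C). Let $\lambda_j,\eta_f\ge0$ be multipliers of the finite limits in (8), meaning that*

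$$L(\omega)+\sum_j\lambda_j(v_j-\bar v_j)+\sum_f\eta_f(\ell_f-\bar\ell_f)\ge L^*\quad\text{on }\mathcal K. \tag{13}$$

*If $\sum_j\kappa_j\lambda_j+\sum_f\nu_f\eta_f<1$, then LMP and RLMP are equivalent.*

The factor $2$ in $\kappa_j$ is the best possible, even for uniform $x/r$ and a reference point that is a true power flow.

**Theorem 2:** *Fix $\theta\in(0,1)$. Consider instances with $x_e=0$ on all lines, so that (B) holds, with a box $\mathcal S$ and no current limits, for which LMP has a feasible point satisfying*

$$\bar v_j-\hat v_j>\theta\,\kappa_j\hat L,\qquad j=1,\dots,n.$$

*Some of these instances have a positive relaxation gap. On this class it is NP-hard to decide whether the optimal value of LMP is at most a given rational number.*

The reduction is from PARTITION, so it gives hardness in the weak sense. We do not claim that $\nu_f$ or $\rho_e$ is optimal, or that (12) is necessary for an individual instance.

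The proof of Theorem 1 has two steps. First we remove some excess current from a line on which (9) is strict, and adjust the currents upstream, in the manner of [9]. This lowers the loss but may violate (8). Then we restore (8) by moving toward the reference point. The second step is the primal form of the classical bound on multipliers by a strictly feasible point; see, e.g., [16]. The constants (11) bound the violation per unit of loss saved, and (12) makes the repair cheaper than the saving.

*Proof of Theorem 1:* Suppose that an optimal solution $\omega$ of RLMP has $G_e>0$ for some $e$. By Lemma 2 in the appendix, there is a polynomial curve with $\omega(0)=\omega$ and $\omega(t)\in\mathcal K$ for small $t\ge0$, such that

$$\begin{aligned}L(\omega(t))&=L^*-t+O(t^2),\\ v_j(t)&\le v_j+\kappa_jt+O(t^2),\\ \ell_f(t)&\le\ell_f+\nu_ft+O(t^2)\end{aligned} \tag{14}$$

for all $j$ and all $f$ with $\bar\ell_f<\infty$. By (12) there is $\sigma>0$ with

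$$\sigma\Delta<1,\qquad\sigma(\bar v_j-\hat v_j)>\kappa_j,\qquad\sigma(\bar\ell_f-\hat\ell_f)>\nu_f$$

for all finite limits. If $\Delta>0$, take $\sigma$ slightly below $1/\Delta$. If $\Delta=0$, take $\sigma$ large.

Put $\omega':=(1-\sigma t)\,\omega(t)+\sigma t\,\hat\omega$. For small $t>0$, convexity gives $\omega'\in\mathcal K$. At each finite voltage limit,

$$v_j'\le\bar v_j-t\big[\sigma(\bar v_j-\hat v_j)-\kappa_j\big]+O(t^2)<\bar v_j.$$

The same computation gives $\ell'_f<\bar\ell_f$. Thus $\omega'$ is feasible for RLMP. But

$$L(\omega')\le L^*-t(1-\sigma\Delta)+O(t^2)<L^*,$$

a contradiction. $\square$

*Proof of Proposition 1:* If an optimal solution has $G_e>0$, insert the curve (14) into (13). The left side is at most $L^*-t\big(1-\sum_j\kappa_j\lambda_j-\sum_f\nu_f\eta_f\big)+O(t^2)$. This is below $L^*$ for small $t>0$, a contradiction. $\square$

## IV. CASE STUDY

The following example can be checked by hand. In per unit, take the feeder $0$–$1$–$2$ with

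$$v_0=1,\qquad z_1=0.01+0.02\mathbf i,\qquad z_2=0.01+0.01\mathbf i,\qquad 0.95^2\le v_j\le1.05^2.$$

Bus $2$ has an uncontrolled generator, $s_2=-3$. Bus $1$ has a compensator, $s_1=\mathbf iq$, where $q$ ranges over any closed interval containing $[0,1]$. Real power flows in reverse and $r/x$ increases outward, so all four conditions of [1] fail. Equations (2) and (3) give

$$\begin{aligned}v_1&=1.06-0.04q-0.0005\ell_1-0.0006\ell_2,\\ v_2&=1.12-0.04q-0.0005\ell_1-0.0008\ell_2.\end{aligned}$$

Choose $\hat q=1$, $\hat\ell_1=10$ and $\hat\ell_2=9$. Then $\hat v=(1.0096,\,1.0678)$, $\hat S_1=-2.81+1.29\mathbf i$ and $\hat T_2=-3$. Hence (9) holds, and $\hat L=0.19$.

Line $1$ satisfies (C) with $\rho_1=1$. For line $2$ we have $\beta_2<0.13$ and $\gamma_2<0.21<3/\sqrt{10}=\cos(\phi_2-\phi_1)$, so (C) holds with $\rho_2<1.15$. It follows that $\kappa_1=0.1$ and $\kappa_2<0.115$. The required headroom is below $0.022$, while the available headrooms are $0.0929$ and $0.0347$. By Corollary 1 the relaxation is exact, however large the compensator is.

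The limit at bus $2$ binds at every optimum. To see this, note that an optimum has $\ell_1+\ell_2\le19$, so $v_2\le1.1025$ forces $q>0$, and then $v_1<1.06$. If $v_2<1.1025$, we could decrease $q$ slightly with $\ell$ fixed. This would preserve feasibility and the loss while decreasing $|S_1|$. The result would be an optimum with $G_1>0$, contrary to exactness.

The lossless approximation of $v_2$ therefore exceeds $\bar v_2$ at every optimum. So C2 fails, and the modified problem of [9] excludes every true optimum.

## V. CONCLUSION

For loss minimization on a radial network with a convex load set, the SOC relaxation is exact if every line satisfies (A), (B) or (C) and one feasible point has the headroom (12). Voltage and current limits may bind, and the constant in the voltage requirement is optimal. When (C) and (12) hold at one operating point with $\Delta=\hat L$, devices of any capacity can be added without losing exactness, as long as the load set stays closed and convex and contains that point. Because (12) involves the loss of the whole network, it can be conservative on large feeders with high-impedance laterals.

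## APPENDIX

We use the path labels $0,\dots,k$ of Section III.

**Lemma 1:** *Let $\omega$ be optimal for RLMP, and let $e$ satisfy (A), (B) or (C). There are real $\mu_1,\dots,\mu_k$ with $\mu_k>0$ such that*

$$w_m:=\sum_{h=m+1}^k\mu_hz_h\quad(0\le m\le k),\qquad d_m:=\langle z_m,w_{m-1}+w_m\rangle\quad(1\le m\le k)$$

*satisfy:*

1. $\operatorname{Re}w_0=1$;
2. $0<d_m\le2\rho_e(r_m+\xi_ex_m)$ *for* $m\le k$;
3. $-\mu_m\le(2\rho_e/\cos\phi_e)\sqrt{\ell_m/v_{\min}}$ *for* $m<k$;
4. $g_m:=\ell_md_m+2\langle T_m,w_m\rangle-\mu_mv_m\ge0$ *for $m<k$, with strict inequality if $\ell_m>0$.*

*Proof:* We construct $\mu$ without the normalization in item 1, and divide by $\operatorname{Re}w_0$ at the end. By (6) and (9), $|T_m|\le\sqrt{\ell_mv_m}$.

*Conditions (A) and (C).* Set $\mu_k:=1$ and, for $m=k-1,\dots,1$,

$$\mu_m:=\frac2{v_m}\min\{0,\langle T_m,w_m\rangle\}.$$

Then

$$0\le-\mu_m\le2|w_m|\sqrt{\ell_m/v_{\min}},\qquad m<k. \tag{15}$$

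We claim that, for $0\le m<k$ and $1\le h<k$,

$$|w_m|\le|z_k|,\qquad\langle z_h,w_m\rangle>0,\qquad\operatorname{Re}w_0\ge r_k/\rho_e. \tag{16}$$

Under (A), we use downward induction, starting from $w_{k-1}=z_k\ge0$. Suppose that $w_h\ge0$ for $m\le h<k$. By (10), $\langle T_h,w_h\rangle\ge-\langle F_h,w_h\rangle$ for these $h$. Since $v_h\ge\underline v_h$, it follows that $w_{h-1}=A_hw_h+\delta_hz_h$ with $\delta_h\ge0$. Setting $\delta_k:=1$ and expanding gives

$$w_{m-1}=\sum_{h=m}^k\delta_h\,A_m\cdots A_{h-1}z_h\ \ge\ A_m\cdots A_{k-1}z_k.$$

So $w_{m-1}\ge0$, and its real part is positive. This completes the induction. Also $w_m\le z_k$, because $\mu_h\le0$ for $h<k$. These facts give (16).

Under (C), we show by downward induction that $|w_m|\le|z_k|$ and $|w_m-z_k|\le\gamma_e|z_k|$. The second inequality implies

$$\langle z_h,w_m\rangle\ge|z_h||z_k|\big(\cos(\phi_k-\phi_h)-\gamma_e\big)>0,\qquad h<k.$$

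Both inequalities hold for $m=k-1$. Suppose that they hold for the indices $m,\dots,k-1$, where $m\ge1$. By (15), the Cauchy–Schwarz inequality and $\sum_hr_h\ell_h\le L^*\le\hat L$,

$$|w_{m-1}-z_k|\le\frac{2|z_k|}{\sqrt{v_{\min}}}\sum_{h=m}^{k-1}|z_h|\sqrt{\ell_h}\le\gamma_e|z_k|.$$

Hence $d_m>0$, and $|w_{m-1}|^2-|w_m|^2=\mu_md_m\le0$. This completes the induction. Applying Cauchy–Schwarz once more,

$$\operatorname{Re}w_0\ge r_k-\frac{2|z_k|}{\sqrt{v_{\min}}}\sum_{h<k}r_h\sqrt{\ell_h}\ge r_k(1-\beta_e).$$

This proves (16).

In both cases, (16) and $d_k=|z_k|^2$ give $d_m>0$ for all $m$. Since $\langle z_m,z_h\rangle\ge0$, and $\mu_h\le0$ for $h<k$, we have

$$d_m\le2\langle z_m,z_k\rangle=2r_k(r_m+\xi_ex_m).$$

The definition of $\mu_m$ gives $g_m\ge\ell_md_m$. Dividing $\mu$ by $\operatorname{Re}w_0$ and using (15) and (16) yields items 1–4.

*Condition (B).* The voltage weights used here are a primal counterpart of the voltage ratios in the appendix of [1]. Set $\mu_k:=c_kv_{k-1}$, and $\mu_m:=c_m(v_{m-1}-v_m)$ for $m<k$. Put

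$$b_m:=\sum_{h=m}^{k-1}v_h(\zeta_{h+1}-\zeta_h)\ge0.$$

Summation by parts gives

$$w_{m-1}=v_{m-1}\zeta_m+b_m\quad(m\le k),\qquad w_m=v_m\zeta_m+b_m\quad(m<k). \tag{17}$$

The vectors $\zeta_m,\ \zeta_{m+1}-\zeta_m,\dots,\zeta_k-\zeta_{k-1}$ are nonnegative and sum to $\zeta_k$. Therefore

$$v_{\min}\zeta_k\le w_m\le v_{\max}\zeta_k,\qquad0\le m<k.$$

In particular,

$$\operatorname{Re}w_0\ge v_{\min}c_kr_k,\qquad0<d_m\le2v_{\max}c_kr_k(r_m+\xi_ex_m).$$

For $m<k$, equation (5) gives

$$-\mu_m\le2|\zeta_m||T_m|\le2v_m|\zeta_m|\sqrt{\ell_m/v_m}\le2v_{\max}c_k|z_k|\sqrt{\ell_m/v_{\min}}.$$

Substituting (5) and (17) into the definition of $g_m$ gives

$$g_m=\ell_m\big(d_m-c_mv_m|z_m|^2\big)+2\langle T_m,b_m\rangle.$$

The bracket is positive, because $d_m>\langle z_m,w_m\rangle\ge c_mv_m|z_m|^2$. By (10) and (B), $\langle T_m,b_m\rangle\ge\langle S_m^{nom}(s),b_m\rangle\ge0$. Dividing $\mu$ by $\operatorname{Re}w_0$ yields items 1–4. $\square$

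**Lemma 2:** *Suppose that every line satisfies (A), (B) or (C). Let $\omega$ be optimal for RLMP, with $G_e>0$. Then there is a polynomial curve with $\omega(0)=\omega$ that lies in $\mathcal K$ for small $t\ge0$ and satisfies (14).*

*Proof:* Take $\mu$ from Lemma 1, and fix $M>\max_m|w_m|^2/v_m$. Keep $s$ and all currents off $\mathcal P_e$ unchanged, and set

$$\ell_k(t):=\ell_k-t\mu_k,\qquad\ell_m(t):=\ell_m-t\mu_m+Mt^2\quad(m<k).$$

Define $S(t)$ and $v(t)$ by (2) and (3). Flows off $\mathcal P_e$ do not change. On $\mathcal P_e$,

$$T_m(t)=T_m-tw_m+O(t^2),\qquad S_m(t)=S_m-tw_{m-1}+O(t^2).$$

By (5), the voltage at a bus $j$ is constant if $\mathcal P_j\cap\mathcal P_e$ is empty. Otherwise

$$v_j(t)=v_j+t\sum_{m\in\mathcal P_j\cap\mathcal P_e}d_m+O(t^2).$$

Since $\sum_mr_m\mu_m=\operatorname{Re}w_0$, items 1–3 of Lemma 1 give (14). Moreover $v(t)\ge v$ for small $t\ge0$. So (7) holds, and so does (9) off $\mathcal P_e$. On line $e$, (9) holds by continuity.

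It remains to check (9) on a line $m<k$. If $\ell_m>0$, then (6) gives

$$\frac{d}{dt}G_m(t)\Big|_{t=0}=\ell_m\sum_{h\le m}d_h+2\langle T_m,w_m\rangle-\mu_mv_m\ge g_m>0.$$

If $\ell_m=0$, then $T_m=0$, and item 4 gives $\mu_m\le0$. Thus $\ell_m(t)\ge Mt^2$ and

$$G_m(t)\ge t^2\big(Mv_m-|w_m|^2\big)+O(t^3).$$

In both cases $G_m(t)\ge0$ for small $t\ge0$. $\square$

*Proof of Theorem 2:* PARTITION asks whether positive integers $\alpha_j$, $j\in J$, can be given signs so that they sum to zero. It is NP-complete [17]. As in [4], we encode the integers on the lines of a star. Unlike there, the voltage magnitudes are not fixed.

*Construction.* Fix a rational $\varepsilon\in(0,1/10]$ with

$$\frac{(1-\varepsilon)^2}{(1+\varepsilon^2)(1+3\varepsilon)}>\theta. \tag{18}$$

Define

$$a_j:=\frac{\varepsilon\alpha_j}{\sum_i\alpha_i},\qquad a:=\min_ja_j,\qquad g:=\varepsilon^2a^2,\qquad\tau:=\frac g{|J|},\qquad r_j:=\frac{\tau}{\tau^2+a_j^2}.$$

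Then $g\le\min\{a,\varepsilon^4\}$, $r_j\le\varepsilon^2$ and $\tau/a_j\le\varepsilon^3$.

The network has a line $(0,1)$ of resistance $1-\varepsilon$ and a line $(1,2)$ of resistance $\varepsilon$. For each $j\in J$, a leaf $j$ is joined to bus $2$ by a line of resistance $r_j$. All reactances vanish. We set $v_0=1$ and impose $1-\varepsilon\le v\le1$ at every other bus. The loads are

$$s_1\in\mathbf i[-\varepsilon,\varepsilon],\qquad s_2=-g,\qquad s_j\in\mathbf i[-a_j,a_j]\quad(j\in J).$$

These data have polynomial size. With $v_{\max}=1$, condition (B) gives

$$\kappa_i\le\frac{2(1+\varepsilon^2)}{1-\varepsilon}\quad\text{at every bus } i. \tag{19}$$

Let $L_{01}$, $L_{12}$ and $L_j$ denote the line losses, and put $D:=\sum_{j\in J}L_j$. Equations (2) and (5) give $S_{2j}=L_j+\mathbf iq_j$, $v_j=v_2-r_jL_j$ and

$$v_0-v_2=2(D-g)+(2-\varepsilon)L_{12}+(1-\varepsilon)L_{01}. \tag{20}$$

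*Optimal values.* Since $v_2\le v_0$, equation (20) shows that every feasible point of RLMP has $L\ge g$. Equality forces $v_2=1$, $L_{01}=L_{12}=0$ and $D=g$.

Now take $q_1=0$ and any $q_j\in[-a_j,a_j]$ with $\sum_{j\in J}q_j=0$. Set $\ell_{01}=\ell_{12}=0$ and $\ell_{2j}=\tau^2+a_j^2$. Then $L_j=\tau$, the first two lines carry no power, and $v_1=v_2=1$. This point is feasible for RLMP and has loss $g$. Choosing all $q_j=0$ shows that $L^*=g$. If a partition exists, we can choose $q_j=\pm a_j$, and the point is then feasible for LMP.

Conversely, suppose that LMP has a feasible point of loss $g$. Since $\ell_{12}=0$, we have $\sum_{j\in J}q_j=0$. Since $v_2=1$, equation (4) gives $L_j=r_j(L_j^2+q_j^2)$. Therefore

$$\frac{L_j}{L_j^2+a_j^2}\le r_j=\frac\tau{\tau^2+a_j^2}.$$

The function $y\mapsto y/(y^2+a_j^2)$ is strictly increasing on $[0,a_j]$, and $L_j,\tau\le g\le a_j$. Hence $L_j\le\tau$. As $D=|J|\tau$, every $L_j$ equals $\tau$, so $q_j^2=a_j^2$. The signs of the $q_j$ give a partition.

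*A power flow with headroom.* Set $q_j=a_j$ for $j\in J$, and $q_1=-\varepsilon$. For a trial value $v_2=u\in[1-\varepsilon^2,1]$, we solve (2)–(4) from the leaves toward the substation.

The quadratic $r_j(y^2+a_j^2)-uy$ is nonnegative at $y=\tau$. At $y=2\tau$ it is at most $\tau(1+3\varepsilon^6-2u)<0$. Let $L_j\in[\tau,2\tau)$ be its smaller root, which is continuous in $u$. Then $0\le D-g\le\varepsilon^4$, and successively

$$\begin{aligned}L_{12}&=\varepsilon\big((D-g)^2+\varepsilon^2\big)/u\in[\varepsilon^3,2\varepsilon^3],\\ v_1&=u+\varepsilon\big(2(D-g)+L_{12}\big)\ge u,\\ T_{01}&=D-g+L_{12}\in[L_{12},3\varepsilon^3],\\ L_{01}&=(1-\varepsilon)T_{01}^2/v_1\le9\varepsilon^6.\end{aligned}$$

By (20), the resulting substation voltage exceeds $u$ by a positive amount that is at most $2\varepsilon^4+4\varepsilon^3+9\varepsilon^6<\varepsilon^2$. By continuity it equals $1$ for some $u\in[1-\varepsilon^2,1]$. Let $\hat\omega$ be the corresponding solution.

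Its voltages away from the substation lie in $[1-\varepsilon,\hat v_1]$, and

$$1-\hat v_1=(1-\varepsilon)(2T_{01}+L_{01})\ge2(1-\varepsilon)L_{12},$$

$$\hat L\le L_{12}+2\varepsilon^4+9\varepsilon^6\le(1+3\varepsilon)L_{12}.$$

Thus $\hat\omega$ is feasible for LMP. By (18) and (19), its headroom exceeds $\theta\kappa_i\hat L$ at every bus $i$.

Every constructed instance therefore belongs to the stated class, and LMP attains its minimum. That minimum equals $g=L^*$ if a partition exists, and is larger otherwise. $\square$

**Remark:** Theorem 2 extends to any common rational ratio $x/r=\xi\ge0$ if the box is replaced by a product of line segments. Put $c=1+\mathbf i\xi$ and substitute $z\mapsto cz$, $(s,S)\mapsto(s,S)/c^*$ and $\ell\mapsto\ell/|c|^2$. This preserves (2)–(4), (9) and the voltages. It divides every loss by $|c|^2$ and multiplies every $\kappa_j$ by $|c|^2$.
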